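# Natural Hidden Gradient Flows Without Overparametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Hidden Convex-Concave (HCC) game, two players control a convex-concave payoff through nonlinear models. The Natural Hidden Gradient (NHG) flow solves such games globally when the models have at least as many parameters as there are data points. The opposite regime was left open. We show that for two-layer networks with analytic neurons, a damped and penalized NHG flow that recycles its dormant neurons converges from every initialization to the exact Nash equilibrium. The rate is the one known for overparametrized models. The result applies to strongly convex-concave games whose equilibrium is a nondegenerate finite network. The required width depends neither on the accuracy nor on the number of data points, which may be infinite. For arbitrary analytic architectures, we show that a small noise allows the usual rank condition to be replaced by a weaker second-order condition. The proofs combine a description of the vanishing-damping limit with a quantitative Sard theorem.

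## 1 Introduction

Many min-max problems in machine learning are convex-concave in the functions that the players choose, but not in the parameters that they train. Mladenovic et al. (2022) introduced the NHG flow to exploit this structure. Their main result (Theorem 2) assumes finitely many data points, and that the gradients of each model at these points are linearly independent for all parameters. The outputs then follow gradient descent-ascent. Hence the squared distance $V$ to the equilibrium is a Lyapunov function, and $V(t)\le V(0)e^{-\mu t}$ in a $\mu$-strongly convex-concave game.

This rank condition requires at least one parameter per data point. No finite model satisfies it for a continuous data distribution. Mladenovic et al. pose the non-overparametrized regime as an open question. In that regime the flow sees only the part of the gradient that is tangent to the model. A game also has no decreasing objective, so results on optimization landscapes do not imply convergence.

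**Our contributions.** We remove both the rank condition and the finite-sum assumption.

- For two-layer networks and any convex-concave payoff whose equilibrium has finite variation norm, $V$ is a Lyapunov function up to an error $\delta$ on a given time interval. The width is $\delta^{-o(1)}$ for any number of data points (Theorem 1).
- If the game is strongly convex-concave and its equilibrium is a nondegenerate finite network, one fixed width gives $V(t)=O(e^{-\mu t})$ from every initialization (Theorem 2). This is our main result. For standard ridge neurons and data with a density, every finite network is nondegenerate (Proposition 1).
- For arbitrary analytic architectures, we prove convergence under a second-order condition (Theorem 3). It is implied by the rank condition, and it also holds for low-rank models with far fewer parameters than data points (Proposition 2).

These results concern modifications of the NHG flow. Some modification is needed to cover every initialization, since identical neurons remain identical under the damped flow.

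## 2 Related Work

Hidden convex-concave structure was studied by Flokas et al. (2021) and Gidel et al. (2021). The closest successors of Mladenovic et al. (2022) keep a rank or convexity assumption. Sakos et al. (2023) give discrete-time and stochastic rates when the Jacobians are uniformly surjective. D'Orazio et al. (2025) allow inexact steps, but assume that the closure of the set of outputs is convex. Patel & Vlatakis-Gkaragkounis (2025) verify the rank condition along the trajectory for randomly initialized two-layer networks, at a width cubic in the number of samples.

A second line of work treats neurons as particles. For minimization, Chizat (2022) proves exact convergence with finitely many well-spread particles. For games, Wang & Chizat (2022) prove local exponential convergence of a particle method. Kim et al. (2024) approximate entropy-regularized equilibria, with an error that depends on the number of particles. Plain mean-field Langevin descent-ascent can oscillate (Mourrat & Pillaud-Vivien, 2026).

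We borrow several ideas.

- A spare column or neuron certifies global optimality (Burer & Monteiro, 2003; Journée et al., 2010; Haeffele & Vidal, 2017). Zhang (2022) obtains dimension-free rank bounds for low-rank minimization.
- Recycling dormant neurons is a practical technique (Sokar et al., 2023), and the concave sorted $\ell_1$ penalty appears in Huang et al. (2015).
- Nondegenerate dual certificates come from super-resolution (Candès & Fernandez-Granda, 2014; Duval & Peyré, 2015).
- Bachmayr & Schneider (2017) use decreasing thresholds to keep ranks bounded.
- Lemma 1 adapts a stratification argument used by Davis et al. (2020). Our saddle-escape argument is in the spirit of Pemantle (1990).

To our knowledge, the use of unequal penalty coefficients and Sard's theorem to force a spare neuron is new.

## 3 Preliminaries

**Definition 1** (HCC game; Mladenovic et al., 2022). *Given a data distribution $p$ and models $F_\theta,G_\phi$, the game is $\min_\theta\max_\phi L(F_\theta,G_\phi)$, where $L(F,G)=\mathbb E_{(x,x')\sim p}[L_{x,x'}(F(x),G(x'))]$ is convex-concave.*

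Write $\omega=(\theta,\phi)$ and $z=\chi(\omega)=(F_\theta,G_\phi)$. Let $H$ be the product of the closed linear spans of the two models in $L^2$ of the marginals of $p$. Let $J=D\chi$ and $g=(\nabla_FL,-\nabla_GL)$. The blocks of $J^*J$ are the metric tensors of the NHG flow.

**Assumption 1.** *The payoff is convex-concave on $H$. The map $g$ is $\beta$-Lipschitz, satisfies $\langle g(z)-g(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for some $\mu\ge0$, and vanishes at a point $z^*=(F^*,G^*)$.*

This assumption is in force throughout. Put $e=z-z^*$ and $V=\frac12\|e\|^2$. When $\mu>0$, put $\kappa=\beta/\mu$. In that case the duality gap over all parameters is at most $\|g\|^2/(2\mu)\le\kappa\beta V$.

### 3.1 The residual of the Natural Hidden Gradient flow

Let $R\ge0$ be a sum of one penalty per player, with weight $\lambda_t=\lambda_0e^{-\alpha t}$, where $\lambda_0>0$ and $\alpha\ge0$. Let the damping $D$ be a positive definite quadratic form. We use the velocity

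$$v=\arg\min_{v}\ \langle g(z),Jv\rangle+\lambda\langle\nabla R,v\rangle+\tfrac12\|Jv\|^2+\tfrac12D(v).\tag{D1}$$

The problem splits between the players. With $R=0$ and $D=0$, its least-norm solution is the original NHG velocity.

We call $\zeta=g(z)+Jv$ the *residual*. Along $\dot\omega=v$,

$$\dot V\le-2\mu V+\langle\zeta,e\rangle,\qquad \lambda\langle\nabla R,v\rangle=-\langle\zeta,Jv\rangle-D(v).\tag{1}$$

For the original flow, the rank condition gives $\zeta=0$. Without it, we must control $\langle\zeta,e\rangle$.

## 4 Convergence for Two-Layer Networks

Let $\mathbb W$ be a compact $d$-dimensional analytic submanifold of a Euclidean space, and let $\psi:\mathbb W\to L^2$ be analytic. The first player uses

$$F_\theta=\sum_{k=1}^Ka_k\psi(w_k),\qquad a_k\in\mathbb R,\ w_k\in\mathbb W.$$

The second player uses a model of the same form, with its own neurons. An example is $\psi(w)(x)=\tanh(b+w\cdot x)$ on the unit sphere, with bounded data. A neuron may also be a deep analytic subnetwork.

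A constant *depends on the neurons* if it depends only on $\mathbb W$ and on upper bounds for $\psi$ and its derivatives. In the example, these bounds hold uniformly over all data distributions on a given bounded set.

Fix $\nu\in(0,1]$ and $\varepsilon$ with $1/\varepsilon\in\mathbb N$. Fix points $u_0,u_1,\dots\in\mathbb W$ that are equidistributed for a probability measure $\pi$ of full support. Independent samples almost surely qualify.

**Definition 2** (Recycled NHG flow). *Each player follows (D1) with these choices.*

1. *The penalty is $\sum_kc_k|a_k|$, where $c_k=1+\nu k/K$. In (D1), $|a|$ is replaced by its Huber smoothing, whose derivative is $a/\max(|a|,\varepsilon^2)$.*
2. *The damping is $\varepsilon|\dot a|^2+\varepsilon^5|\dot w|^2$.*
3. *Each unit of time is split into rounds of length $\varepsilon$. At the start of a round, the neurons are relabeled so that $|a_1|\ge\dots\ge|a_K|$.*
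4. *A neuron is dormant if $|a_k|\le\varepsilon^2$. At the first moment of round $i$ at which a dormant neuron exists, one such neuron is moved to $w_k=u_i$. Its hidden weight stays frozen until the round ends.*

Relabeling does not change the network's output. Recycling changes it by $O(\varepsilon)$ per unit of time. In this section, $R$ denotes the unsmoothed penalty summed over both players.

### 4.1 Warm-up: An approximate Lyapunov function

A function has *variation norm* at most $B$ if it lies in $B$ times the closed convex hull of $\{\pm\psi(w)\}$.

**Theorem 1.** *Let $F^*$ and $G^*$ have variation norm at most $B$, and let each player start with $\sum_k|a_k|\le B$. For $T\in\mathbb N$ and $\gamma>0$, there is a constant $C$, depending only on $\beta,B,T,\gamma$ and the neurons, with the following property. For every $\delta\in(0,1)$ and $K\ge C\delta^{-\gamma}$, the recycled flow with $\nu=1$, a suitable constant $\lambda$, and any sufficiently small $\varepsilon$ satisfies*

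$$V(t)\le e^{-2\mu(t-s)}V(s)+\delta\qquad(0\le s\le t\le T).$$

The mechanism is as follows. As $\varepsilon\to0$, every non-dormant neuron $k$ sits at a critical point of $w\mapsto\langle\zeta,\psi(w)\rangle$, with critical value $\pm\lambda c_k$. The $c_k$ are distinct, and a smooth function cannot have many separated critical values. So some neuron is dormant unless $\zeta$ is large. The recycled neurons then test the residual against every point of $\mathbb W$.

### 4.2 Exact convergence at a fixed width

We absorb signs by setting $\overline{\mathbb W}=\{\pm1\}\times\mathbb W$ and $\psi(s,w)=s\psi(w)$. A neuron then has mass $m_k=|a_k|$ and location $\bar w_k=(\operatorname{sign}a_k,w_k)$.

**Definition 3.** *Consider a network $\sum_{j=1}^rm_j^*\psi(\bar w_j^*)$ with positive masses. Let $\mathrm d(\bar w)$ be the geodesic distance to $\{\bar w_j^*\}$, truncated at $1$. For $A\ge\max(1,r)$, the network is $A$-nondegenerate if:*

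1. *some $h^*=\langle\eta^*,\psi\rangle$ with $\|\eta^*\|\le A$ satisfies $h^*(\bar w_j^*)=1$ for all $j$ and $h^*\le1-\mathrm d^2/A$;*
2. *any values and gradients of size at most $1$ at the points $\bar w_j^*$ are attained by some $\langle\eta,\psi\rangle$ with $\|\eta\|\le A$.*

**Theorem 2.** *Let $\mu>0$, and let $F^*$ and $G^*$ be $A$-nondegenerate networks. For every $\gamma>0$, there is a constant $C$, depending only on $A,\gamma$ and the neurons, with the following property.*

*For every $K\ge C\kappa^\gamma$ and $\Delta>0$, there are positive numbers $\nu,\lambda_0,\bar\varepsilon_0,\bar\varepsilon_1,\dots$ such that the recycled flow with $\lambda_t=\lambda_0e^{-\mu t/2}$, using $\varepsilon_j\le\bar\varepsilon_j$ on $[j,j+1)$, satisfies*

$$V(t)\le2\Delta^2e^{-\mu t}\qquad\text{for all }t\ge0$$

*from every initialization with $\sqrt{V(0)}+R(\omega_0)\le\Delta$.*

The width does not depend on $\Delta$, so one width serves all initializations. Nondegeneracy is automatic in a standard setting.

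**Proposition 1.** *Let $\psi(w)(x)=\mathrm{act}(b+w\cdot x)$ on the unit sphere. Suppose that $\mathrm{act}$ is analytic on $\mathbb R$ and $\mathrm{act}^{(k)}(b)\ne0$ for all $k\ge0$. If the data have a compactly supported density, every finite network is $A$-nondegenerate for some $A$. Almost surely, it is also nondegenerate, with a common constant, for all sufficiently large i.i.d. samples.*

For a non-polynomial analytic activation such as tanh, softplus or GELU, the condition on $b$ excludes only countably many biases. For these neurons, Theorem 2 therefore applies to every strongly convex-concave population game whose equilibrium is realized by some finite network.

## 5 Convergence for General Architectures

Now let $\chi:\mathbb R^P\to H$ and $R\ge0$ be arbitrary analytic maps. We allow $R\equiv0$. Take $D(v)=\varepsilon|v|^2$ and add a small Brownian noise to the gradient:

$$(J^*J+\varepsilon I)\,d\omega=-(J^*g+\lambda\nabla R)\,dt+\sigma\varepsilon\,dB_t.\tag{D2}$$

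For $\eta\in H$, define

$$f_\eta=\langle\eta,\chi\rangle+R,\qquad\Omega(z)=\sup_\eta\big[\inf f_\eta-\langle\eta,z\rangle\big].$$

Then $\Omega$ is closed, convex and nonnegative, and $\Omega\circ\chi\le R$. If $R\equiv0$, it is the indicator function of the closed convex hull of the outputs.

**Definition 4.** *A vector $\eta\in H$ is benign if every critical point $\omega$ of $f_\eta$ is either a global minimizer or has the following property. There are $\gamma,C>0$ such that, for all $(\omega',\eta')$ near $(\omega,\eta)$, some unit vector $q$ satisfies*

$$\nabla^2f_{\eta'}(\omega')[q,q]\le-\gamma,\qquad\|J(\omega')q\|\le C|\nabla f_{\eta'}(\omega')|.$$

**Theorem 3.** *Let $\omega_0$ be arbitrary, and let $\tau$ be the exit time of (D2) from any fixed ball around $\omega_0$. If $R$ is coercive, one may instead take $\tau=\infty$.*

*(i) Suppose that every $\eta$ is benign and $\lambda$ is constant. Let $y$ solve $\dot y\in-g(y)-\lambda\partial\Omega(y)$ with $y_0=z_0$. Then for every $T,\delta>0$,*

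$$\lim_{\sigma\to0}\limsup_{\varepsilon\to0}\ \mathbb P\Big(\sup_{t\le T\wedge\tau}\|z_t-y_t\|>\delta\Big)=0.$$

*(ii) Let $\mu>0$, and let $\Lambda>0$ satisfy $\Omega(z^*)\le\Omega(z)+\Lambda\|z-z^*\|$ for all $z$. Suppose that every $\eta$ with $\|\eta\|\le500\kappa^2\Lambda$ is benign. Let $\Delta>0$ be at least $\sqrt{V(0)}+R(\omega_0)/\Lambda$, and set $\lambda_t=\mu\Delta e^{-\mu t/2}/(5\Lambda)$. For every $\delta>0$, there are values $(\varepsilon_j,\sigma_j)$ on $[j,j+1)$ such that, with probability at least $1-\delta$,*

$$V(t)\le2\Delta^2e^{-\mu t}\qquad\text{for all }t<\tau.$$

Under the rank condition and with $R\equiv0$, the function $f_\eta$ has critical points only when $\eta=0$, and $f_0\equiv0$. Thus every $\eta$ is benign, and Theorem 3 covers the analytic case of Theorem 2 of Mladenovic et al. (2022). It also covers models for which the rank condition fails everywhere.

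**Proposition 2.** *Let each player's model be $\mathcal A(U_1U_2^\top)$, where $U_1,U_2$ have $r$ columns and $\mathcal A$ is linear with $\|\mathcal AX\|\le\|X\|_F$. Let $R=\frac12|\omega|^2$. Then every $\eta$ with $\|\eta\|\le\sqrt r$ is benign. If both maps $\mathcal A$ are isometries and the equilibrium matrices have total rank $r^*\ge1$, one may take $\Lambda=\sqrt{r^*}$.*

For example, suppose that the $m$ data points are the entries of a square matrix. Then $O(\kappa^4r^*\sqrt m)$ parameters suffice for exact convergence.

## 6 Discussion

The exponential rate of the NHG flow does not require a model that interpolates the data. It is enough that the penalty leaves part of the model unused, and that this part explores the residual.

Our results have limits. The thresholds on damping and noise come from compactness. They are not explicit and may depend on the game and the data. We therefore make no claim about the running time of a discretization. The constants in Theorems 1 and 2 depend on the dimension of a neuron, possibly exponentially. We also do not prove convergence of the unmodified flow from a random initialization.

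## A Omitted Proofs

### A.1 The vanishing-damping limit

In this subsection, $\chi$ and $R\ge0$ are analytic on a closed analytic submanifold of a Euclidean space. Let $\mathcal B$ be its intersection with a closed ball, and put $\Xi=(\chi,R)$.

"Definable" means definable in the o-minimal structure of restricted analytic functions. We use two standard facts (van den Dries & Miller, 1996, §4).

- A definable subset of a definable manifold with empty interior has smaller dimension.
- The domain and image of a definable map can be partitioned into finitely many definable $C^1$ manifolds, called strata, so that each source stratum is mapped $C^1$-submersively onto a target stratum. These partitions can be chosen to refine given finite definable ones.

**Lemma 1.** *Let $\xi$ be a curve in $\Xi(\mathcal B)$. At all but countably many times $t$ where $\xi$ is differentiable, $\dot\xi(t)\in\operatorname{range}D\Xi(\omega)$ for every $\omega\in\mathcal B$ with $\Xi(\omega)=\xi(t)$.*

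*Proof.* The function $\|\Xi(\omega)-\Xi(\omega')\|^2$ is analytic. Hence the map $\mathsf r$ that sends $\omega$ to the lexicographically smallest point of its fiber in $\mathcal B$ is definable. We have $\Xi\circ\mathsf r=\Xi$, and $\Xi$ is injective on $Y=\mathsf r(\mathcal B)$.

On a definable $C^1$ manifold in $Y$, the set where $\Xi$ is not an immersion is definable. It has empty interior. Otherwise the kernel would locally contain a nonvanishing continuous vector field, and $\Xi$ would be constant on an integral curve. By induction on dimension, we can thus stratify $\mathsf r$ so that $\Xi$ is an immersion on each target stratum.

Cover each target stratum by countably many compact subsets $Y'$. Apart from countably many times, $t$ is a non-isolated point of some set $\xi^{-1}(\Xi(Y'))$. Take $t_n\to t$ in that set, with $t_n\neq t$. The preimages $y_n\in Y'$ converge to the preimage $y$ of $\xi(t)$. Since $\Xi$ is an immersion on the stratum, the quotients $(y_n-y)/(t_n-t)$ are bounded. So $\dot\xi(t)\in D\Xi(y)T_y$, where $T_y$ is the tangent space of the stratum.

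If $\Xi(\omega)=\xi(t)$, then $\mathsf r(\omega)=y$. Differentiating $\Xi=\Xi\circ\mathsf r$ along the stratum of $\omega$ gives $D\Xi(y)T_y\subset\operatorname{range}D\Xi(\omega)$. ∎

A *limit path* is a pair $(z,\rho)$ on $[0,T]$ such that $z$ is absolutely continuous, $\dot z\in L^2$, and, with $\zeta=g(z)+\dot z$:

- (L1) for every $t$, $(z,\rho)=(\chi(\omega),\lambda R(\omega))$ for some $\omega$;
- (L2) $\rho(t)+\int_0^t(\langle\zeta,\dot z\rangle+\alpha\rho)$ is nonincreasing.

Consider measurable paths $\omega_n:[0,T_n]\to\mathcal B$ with $T_n\to T$. Put $z_n=\chi(\omega_n)$, $\rho_n=\lambda R(\omega_n)$ and $\zeta_n=g(z_n)+b_n$, where $b_n\in L^2$. Suppose that, uniformly in $t$,

$$\begin{aligned}z_n(t)&=z_n(0)+\int_0^t(b_n+r_n)+o(1),\\ \rho_n(t)&=\rho_n(0)-\int_0^t\big(\langle\zeta_n,b_n\rangle+\alpha\rho_n+D_n-r_n'\big)-S_n(t)+o(1).\end{aligned}\tag{2}$$

Here $D_n\ge0$, the functions $S_n\ge0$ are nondecreasing, and $\limsup(\|r_n\|_\infty+\|r_n'\|_\infty)\le\iota^2\le1$.

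We have $-\langle\zeta_n,b_n\rangle\le\frac12(\|g(z_n)\|^2-\|b_n\|^2)$ and $\|g(z_n(t))\|^2\le C(1+\int_0^t\|b_n\|^2)$. Gronwall's inequality therefore gives, for large $n$,

$$\rho_n(t)+S_n(t)+\int_0^t(\|b_n\|^2+D_n)\le C.\tag{3}$$

The constant depends on a bound for $\omega_n(0)$, but not on $\mathcal B$.

**Lemma 2.** *Assume (2), and that $J(\omega_n)^*\zeta_n+\lambda\nabla R(\omega_n)\to0$ in measure. Along a subsequence, $z_n\to z$ uniformly, $\rho_n\to\rho$ pointwise, $b_n\rightharpoonup b$ in $L^2$, and*

$$\limsup\int\big(\|b_n-b\|+\sqrt{D_n}\big)\le C\iota.$$

*If $\iota=0$, then $b=\dot z$ and $(z,\rho)$ is a limit path.*

*Proof.* Past $T_n$, extend the integrands by zero and $z_n,\rho_n,S_n$ by constants. By (3), we may take weak limits $b,r,r'$. Since $\chi(\mathcal B)$ is compact, Arzelà–Ascoli gives $z_n\to z$ uniformly, with $\dot z=b+r$.

By Helly's theorem, the nondecreasing functions

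$$N_n(t)=S_n(t)+\int_0^t(\|b_n-b\|^2+D_n)$$

converge pointwise to some $N$ along a subsequence. Along a further subsequence, $\int_0^t\rho_n$ converges uniformly. Then $\rho_n$ converges pointwise by (2). With $\zeta=g(z)+b$, the limit satisfies

$$\rho(t)=\rho(0)-\int_0^t(\langle\zeta,b\rangle+\alpha\rho-r')-N(t).\tag{4}$$

This gives the last assertion.

We claim that $\langle\zeta,\dot z\rangle+\dot\rho+\alpha\rho=0$ almost everywhere. The curve $\xi=(z,\rho/\lambda)$ lies in $\Xi(\mathcal B)$ and is differentiable almost everywhere. Pass to a subsequence on which $J^*\zeta_n+\lambda\nabla R\to0$ almost everywhere, and set

$$h_n=\langle\zeta_n,\dot z\rangle+\dot\rho+\alpha\rho=\langle(\zeta_n,\lambda),\dot\xi\rangle.$$

Fix a typical $t$. Any subsequence on which $\zeta_n(t)$ is bounded has a further subsequence with $\omega_n(t)\to\omega$ and $\zeta_n(t)\rightharpoonup\zeta'$. Then $\Xi(\omega)=\xi(t)$, and $(\zeta',\lambda)$ annihilates the range of $D\Xi(\omega)$. By Lemma 1, $h_n(t)\to0$ along it.

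Since $\zeta_n$ is bounded in $L^2$, it follows that $h_n\to0$ in measure. On any set where $\dot\xi$ is bounded, $h_n$ also converges weakly in $L^2$ to $\langle(\zeta,\lambda),\dot\xi\rangle$. This proves the claim.

Comparing the claim with (4) gives $N'=\langle\zeta,r\rangle+r'$ almost everywhere. So the absolutely continuous part of $dN$ has mass at most $C\iota^2$. Choose an open set $O$ of Lebesgue measure at most $\delta$ that carries the singular part. Weak convergence of measures gives $\limsup dN_n(O^c)\le C\iota^2$. Cauchy–Schwarz on $O$ and on $O^c$ bounds the limit superior in the lemma by $C(\iota+\sqrt\delta)$. Let $\delta\to0$. ∎

**Lemma 3.** *Let $\mu,\Lambda,\Delta>0$ and $\Lambda',R^*\ge0$. Put*

$$k=\kappa+\Lambda',\qquad\varrho=125\Lambda k^2,\qquad\Delta_t=\Delta e^{-\mu t/2},\qquad\lambda_t=\frac{\mu\Delta_t}{5\Lambda}.$$

*Consider a limit path and let $E=\rho-\lambda R^*$. Suppose that $E\ge-\lambda\Lambda\|e\|$ at all times. Suppose also that, at almost every time with $\|\zeta\|\le\lambda\varrho$,*

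$$\langle\zeta,e\rangle\le\lambda\Lambda\|e\|,\qquad E\le(\lambda\Lambda+\Lambda'\|\zeta\|)\|e\|.\tag{5}$$

*Let $\mathcal W=V+E/(4\mu k^2)$. If $\mathcal W(0)\le\Delta^2$, then $\mathcal W(t)<\Delta_t^2$ for $t>0$, and $V(t)\le1.1\Delta_t^2$ for $t\ge0$.*

*Proof.* The lower bound on $E$ gives $\mathcal W\ge\frac12\|e\|^2-\Delta_t\|e\|/20$. So $\mathcal W\le2\Delta_t^2$ implies $\|e\|\le3\Delta_t$, and $\mathcal W\le\Delta_t^2$ implies $V\le1.1\Delta_t^2$.

By (L2), $dE\le\frac12(\beta^2\|e\|^2-\|\zeta\|^2-\mu E)\,dt$. Also $\dot V\le\langle\zeta,e\rangle-\mu\|e\|^2$. Hence $d\mathcal W\le(-\frac54\mu\mathcal W+X)\,dt$, where

$$X=\langle\zeta,e\rangle-\Big(\frac38-\frac{\kappa^2}{8k^2}\Big)\mu\|e\|^2-\frac{\|\zeta\|^2}{8\mu k^2}+\frac{3E}{16k^2}.$$

Suppose that $\|\zeta\|\le\lambda\varrho$. By (5), the last term is at most

$$\lambda\Lambda\|e\|+\frac{\|\zeta\|^2}{8\mu k^2}+\frac{\mu\Lambda'^2\|e\|^2}{8k^2}.$$

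Since $\kappa^2+\Lambda'^2\le k^2$, we get $X\le2\lambda\Lambda\|e\|-\frac\mu4\|e\|^2\le\frac4{25}\mu\Delta_t^2$.

Suppose instead that $\|\zeta\|>\lambda\varrho=25\mu k^2\Delta_t$ and $\mathcal W\le2\Delta_t^2$. Then

$$X\le3\Delta_t\|\zeta\|-\frac{\|\zeta\|^2}{8\mu k^2}+2\mu\Delta_t^2\le0.$$

Thus $u=\mathcal W/\Delta_t^2$ satisfies $du\le-\frac\mu4(u-\frac{16}{25})\,dt$ as long as $u\le2$. It has no upward jumps. Therefore $u(t)\le\frac{16}{25}+\frac9{25}e^{-\mu t/4}$. ∎

**Restarting.** Regard $\mathcal W$ as a continuous function of $(t,\omega)$ by setting $\rho=\lambda_tR(\omega)$. The condition $\mathcal W(0)\le\Delta^2$ holds when $\Delta\ge\sqrt{V(0)}+R(\omega_0)/\Lambda$.

Call a path on $[j,j+1]$ *successful* if $V\le2\Delta_t^2$ throughout and $\mathcal W(j+1)\le\Delta_{j+1}^2$. For a path stopped earlier, require only the bound on $V$. Suppose that a sequence of paths starts with $\mathcal W(j)\le\Delta_j^2$ and converges to a limit path satisfying the hypotheses of Lemma 3. Then all but finitely many of these paths are successful.

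### A.2 Omitted proofs of Section 4

We use the following case of the quantitative Sard theorem (Yomdin, 1983). Let a $C^m$ function on the unit ball of $\mathbb R^d$ have $m$-th derivatives bounded by $M$. Then its critical values can be covered by $C_{d,m}(1+M/\delta)^{d/m}$ intervals of length $\delta$.

**Lemma 4.** *Let $\gamma>0$, $\nu_0\in(0,1]$, $\varrho\ge1$ and $\nu\ge\nu_0K^{-2}\varrho^{-6}$. If $K\ge C\varrho^\gamma$, then no function $\langle\eta,\psi\rangle$ on $\overline{\mathbb W}$ with $\|\eta\|\le\varrho$ has all of $c_1,\dots,c_K$ as critical values. The constant depends only on $\gamma,\nu_0$ and the neurons.*

*Proof.* The $c_k$ are $\nu/K$ apart. If all were critical values, the Sard bound in finitely many charts would give $K\le C_m(\varrho^7K^3/\nu_0)^{d/m}$. Taking $m\ge\max(6d,14d/\gamma)$ gives $K\le C'\varrho^\gamma$. ∎

Call $(\omega,\eta)$ *stationary* if, for each player, the function $h=-\langle\eta,\psi\rangle$ on $\overline{\mathbb W}$ satisfies:

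- (S1) $h(\bar w_k)=c_k$ and $\nabla h(\bar w_k)=0$ whenever $m_k>0$;
- (S2) $h\le1+\nu$ everywhere;
- (S3) $m_1\ge\dots\ge m_K$.

**Lemma 5.** *Let $K,\nu,\varrho$ be as in Lemma 4, and let $T\in\mathbb N$. Any sequence of recycled flows on $[0,T]$, with bounded initial points and $\varepsilon_n\to0$, has a subsequence converging to a limit path. At almost every time with $\|\zeta\|\le\lambda\varrho$, condition (L1) holds with an $\omega$ for which $(\omega,\zeta/\lambda)$ is stationary.*

*Proof.* **Step 1: energy.** Recycling moves $z$ by $O(\varepsilon)$ in total. Sorting fixes $z$ and cannot increase the smoothed penalty, which differs from $R$ by $O(\varepsilon^2)$. So (1) gives (2) with $b_n=Jv$ and $\iota=0$, where $S_n$ collects the drops due to sorting. By (3), the weights stay bounded and $\int D_n\le C$. In particular, the flows exist on $[0,T]$.

Let $o_n(t)$ be the integral of $|\dot a|$ over the round containing $t$. By Cauchy–Schwarz, $o_n(t)^2$ is at most the integral of $D_n$ over that round. Hence $\int o_n^2\le C\varepsilon_n$. Along a subsequence, $o_n\to0$ and $\varepsilon_nD_n\to0$ almost everywhere.

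**Step 2: convergence of the residual.** The optimality conditions of (D1) give

$$\Big|\langle\zeta_n,\psi(w_k)\rangle+\frac{\lambda c_ka_k}{\max(|a_k|,\varepsilon^2)}\Big|\le\sqrt{\varepsilon D_n},\qquad|a_k|\,\big|\nabla\langle\zeta_n,\psi(w_k)\rangle\big|\le\varepsilon^2\sqrt{\varepsilon D_n}.\tag{6}$$

The first inequality holds for all neurons, and the second for all unfrozen ones. A frozen neuron has $|a_k|\le\varepsilon^2+o_n$.

To apply Lemma 2, write $a_k=y_k^2-y_k'^2$ with $y_ky_k'=0$. Both the output and the penalty $\sum_kc_k(y_k^2+y_k'^2)$ are analytic in $(y,y',w)$. The $y_k$-derivative of $\langle\zeta_n,\chi\rangle+\lambda R$ is $2y_k(\langle\zeta_n,\psi(w_k)\rangle+\lambda c_k)$. This is $O(\sqrt{\varepsilon D_n})$ if $a_k>\varepsilon^2$, and $O(\varepsilon(1+\|\zeta_n\|))$ otherwise. The $y_k'$-derivative is treated in the same way. The $w_k$-derivative is bounded by (6), or by $C(\varepsilon^2+o_n)\|\zeta_n\|$ for a frozen neuron.

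All these derivatives tend to zero in measure. Lemma 2 gives a limit path, with $\zeta_n\to\zeta$ in $L^1$. Along a subsequence, this convergence holds almost everywhere.

**Step 3: stationarity.** Fix a typical time $t$ in $\mathcal T=\{t:\|\zeta\|\le\lambda\varrho\}$, and a limit point $\omega$ of $\omega_n(t)$. Condition (S1) follows from (6), because the mass of a frozen neuron tends to zero. Condition (S3) follows from $o_n(t)\to0$.

For all large $n$, each player has already recycled a neuron in the current round. Otherwise, along a subsequence, all $K$ neurons of one player would be unfrozen with $|a_k|>\varepsilon^2$. Divide the second inequality of (6) by $|a_k|$ and pass to the limit. Then every $c_k$ is a critical value of $-\langle\zeta/\lambda,\psi\rangle$ on $\overline{\mathbb W}$, which contradicts Lemma 4.

Let $i_n(t)$ be the index of the current round, and put

$$\Phi(t,w)=\mathbf 1_{\mathcal T}(t)\,\big(|\langle\zeta(t),\psi(w)\rangle|-\lambda_t(1+\nu)\big)_+.$$

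Applying the first inequality of (6) to the frozen neuron gives $\Phi(t,u_{i_n(t)})\to0$ almost everywhere. The function $\Phi$ is bounded, so $\int\Phi(t,u_{i_n(t)})\,dt\to0$.

These integrals also converge to $\iint\Phi\,d\pi\,dt$. For step functions of $t$ with values in $C(\mathbb W)$, this is equidistribution, and such functions are dense in $L^1([0,T];C(\mathbb W))$. Since $\pi$ has full support, $\Phi(t,\cdot)\equiv0$ for almost every $t$. This is (S2). ∎

*Proof of Theorem 1.* Take $\lambda\le1$ and a limit path from Lemma 5. By (L2), $\int_0^t\|\zeta\|^2\le2\rho(0)+\beta^2\int_0^t\|e\|^2$. Also $\dot V\le\frac12(\|\zeta\|^2+\|e\|^2)$. By Gronwall's inequality, $\sup\|e\|\cdot\int_0^T\|\zeta\|^2\le C_1$, where $C_1\ge1$ depends only on $\beta,B,T$ and the neurons.

When $\|\zeta\|\le\lambda\varrho$, (S1) gives $\langle\zeta,z\rangle\le0$, and (S2) gives $-\langle\zeta,z^*\rangle\le4\lambda B$. The remaining times contribute at most $C_1/(\lambda\varrho)$ to $\int|\langle\zeta,e\rangle|$. Hence

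$$V(t)\le e^{-2\mu(t-s)}V(s)+4\lambda BT+\frac{C_1}{\lambda\varrho}.$$

Choose $\lambda=\min(1,\delta/(16BT))$ and $\varrho=4C_1/(\lambda\delta)=O(\delta^{-2})$. The error is then at most $\delta/2$. Lemma 4 with exponent $\gamma/2$ gives the stated width. If the theorem failed along a sequence $\varepsilon_n\to0$, uniform convergence of a subsequence would contradict this bound. ∎

**Lemma 6.** *Let $F^*$ and $G^*$ be $A$-nondegenerate. There are $\nu_0\in(0,1)$ and $\Lambda\ge1$, depending only on $A$ and the neurons, with the following property. Let $K\ge A$, $\varrho\ge1$ and $\nu=\nu_0K^{-2}\varrho^{-6}$. Let $R^*$ be the sum over both players of $\sum_jc_jm_j^*$, with the masses in decreasing order. Then $R(\omega)\ge R^*-\Lambda\|e\|$ for all $\omega$. Moreover, every stationary pair with $\|\eta\|\le\varrho$ satisfies*

$$\langle\eta,e\rangle\le\Lambda\|e\|,\qquad R(\omega)-R^*\le\Lambda(1+\|\eta\|)\|e\|.$$

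*Proof.* It suffices to treat one player. Constants $C$ depend only on $A$ and the neurons, and $\nu_0$ is chosen small in terms of them. Call the points $\bar w_j^*$ *sites*. Put $d_k=\mathrm d(\bar w_k)$ and $Q=\sum_km_kd_k^2$. Assign each neuron with $d_k<1$ to a nearest site, and let $M_j$ be the mass assigned to site $j$.

By Definition 3(2), there is a function $\langle\eta_j,\psi\rangle$ equal to $1$ at site $j$ and to $0$ at the other sites, with zero gradient at all sites. Pairing $e$ with $\eta_j$ and with $\eta^*$ gives

$$|M_j-m_j^*|\le C(\|e\|+Q),\qquad\sum_km_k-\sum_jm_j^*\ge\frac QA-A\|e\|.\tag{7}$$

**Lower bound on $R$.** Let $k(j)$ be the smallest index assigned to site $j$. For sites with no assigned neuron, choose $k(j)$ so that all the $k(j)$ are distinct. By (7) and rearrangement,

$$\sum_k(c_k-1)m_k\ge\sum_j(c_{k(j)}-1)M_j\ge\sum_j(c_j-1)m_j^*-C\nu(\|e\|+Q).$$

Add the second inequality of (7). For small $\nu_0$, this gives $R\ge R^*-C\|e\|$.

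**Bound on $\langle\eta,e\rangle$.** Let the pair be stationary, and consider only neurons of positive mass. Along a unit-speed geodesic of length $\ell$, the trapezoid rule gives

$$h(\ell)-h(0)=\tfrac\ell2\big(h'(0)+h'(\ell)\big)+O(\varrho\ell^3).\tag{8}$$

Put $d_0=2\sqrt{A\nu}$. Call a site *occupied* if some neuron lies within distance $d_0$ of it. The occupant is unique. Indeed, for two occupants $k\ne l$, (S1) and (8) would give

$$\nu/K\le|c_k-c_l|\le C\varrho d_0^3\le C\sqrt{\nu_0}\,\nu/K.$$

Use Definition 3(2) to choose $q=\langle\eta',\psi\rangle$ such that:

- at occupied sites, $q=h-1$ and $\nabla q=\frac12\nabla h$;
- at the other sites, $q=\nu$ and $\nabla q=0$.

By (S1), these data are $O(\varrho d_0)$. So $\|\eta'\|\le C\sqrt{\nu_0}\,\varrho^{-2}\le1$. By (S2), $h\le h^*+q$ at every site. We claim that every neuron satisfies

$$q(\bar w_k)\le c_k-1+\frac{d_k^2}{2A}.\tag{9}$$

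Let $d_1=\nu_0^{1/8}/\varrho$. There are three cases.

- If $d_k\ge d_1$, then $q(\bar w_k)\le C\|\eta'\|\le C\nu_0^{1/4}d_k^2$.
- If $d_k<d_1$ and its site is occupied, apply (8) between the site and $\bar w_k$. This gives $|c_k-1-q(\bar w_k)|\le C(\varrho d_k+\|\eta'\|)d_k^2\le C\nu_0^{1/8}d_k^2$.
- If $d_k<d_1$ and its site is unoccupied, then $d_k>d_0$. So $q(\bar w_k)\le\nu+C\|\eta'\|d_k^2\le(\frac1{4A}+C\sqrt{\nu_0})d_k^2$.

This proves (9) for small $\nu_0$. It follows that $c_k\ge(h^*+q)(\bar w_k)+d_k^2/(2A)$. Therefore

$$\langle\eta,e\rangle=\sum_jm_j^*h(\bar w_j^*)-\sum_km_kc_k\le-\langle\eta^*+\eta',e\rangle-\frac Q{2A}\le(A+1)\|e\|-\frac Q{2A}.$$

This is the required bound. It also shows that $Q\le C(1+\|\eta\|)\|e\|$.

**Upper bound on $R$.** By (7), $\sum_km_k\le\sum_jM_j+Q\le\sum_jm_j^*+C(\|e\|+Q)$. By (S3), permuting the coefficients cannot decrease $\sum_k(c_k-1)m_k$. Give the coefficient $c_j$ to the occupant of site $j$, if there is one. The other neurons have total mass at most $Q/d_0^2$. Hence

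$$\sum_k(c_k-1)m_k\le\sum_j(c_j-1)M_j+\frac{\nu Q}{d_0^2}\le\sum_j(c_j-1)m_j^*+C(\|e\|+Q).$$

Adding the two estimates gives $R-R^*\le C(\|e\|+Q)\le C(1+\|\eta\|)\|e\|$. ∎

*Proof of Theorem 2.* Take $\nu_0$ and $\Lambda$ from Lemma 6. Set

$$\varrho=125\Lambda(\kappa+\Lambda)^2,\qquad\nu=\nu_0K^{-2}\varrho^{-6},\qquad\lambda_0=\frac{\mu\Delta}{5\Lambda}.$$

Lemma 4 with exponent $\gamma/2$ applies when $K\ge C\kappa^\gamma$, and we take $C\ge A$. By Lemmas 5 and 6, the limit paths satisfy the hypotheses of Lemma 3 with $\Lambda'=\Lambda$.

Fix $j$. The set $\{\omega:\mathcal W(j,\omega)\le\Delta_j^2\}$ is compact. For all sufficiently small $\varepsilon$, every flow on $[j,j+1]$ that starts in this set is successful. Otherwise Lemma 5 would apply to a sequence of unsuccessful flows, contradicting the restarting argument. This defines $\bar\varepsilon_j$.

Since $\Lambda\ge1$, the initialization satisfies $\mathcal W(0)\le\Delta^2$. The theorem follows by induction on $j$. ∎

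*Proof of Proposition 1.* We first show that the functions $\langle\eta,\psi\rangle$ are dense in $C^2(\mathbb W)$. Suppose that a continuous linear functional $\ell$ annihilates them. Then the analytic function $x\mapsto\ell(w\mapsto\mathrm{act}(b+w\cdot x))$ vanishes on a set of positive Lebesgue measure, and hence everywhere. Differentiating at $x=0$ shows that $\ell$ annihilates every monomial in $w$. So $\ell=0$.

Merge neurons with equal hidden weights, and discard those of zero mass. Values and gradients at the remaining points form a finite-dimensional space, so density gives Definition 3(2). Choose a smooth function that has a nondegenerate extremum of value $\operatorname{sign}a_j^*$ at each $w_j^*$, and absolute value below $1$ elsewhere. Approximate it in $C^2$, and correct the values and gradients at the $w_j^*$. The remaining error is at most an arbitrarily small multiple of $\mathrm d^2$. This gives Definition 3(1).

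Both conditions are witnessed by finitely many vectors $\eta$. By the strong law of large numbers, their empirical norms converge, and the empirical functions $\langle\eta,\psi\rangle$ converge in $C^2(\mathbb W)$. The same correction then gives a common constant for all large samples. ∎

### A.3 Omitted proofs of Section 5

*Proof of Theorem 3.* Fix $T$ and a ball $\mathcal B$ with exit time $\tau$. All estimates are uniform over $\omega_0\in\mathcal B$, and constants do not depend on $\varepsilon$ or $\sigma$. Put $\Pi=\varepsilon(J^*J+\varepsilon I)^{-1}$. Then (D2) reads $d\omega=v\,dt+\sigma\Pi\,dB$, and

$$\|\Pi\|\le1,\qquad\|J\Pi\|\le\tfrac12\sqrt\varepsilon,\qquad J^*\zeta+\lambda\nabla R=-\varepsilon v,\qquad\lambda\Pi\nabla R=-\varepsilon v-\Pi J^*g.\tag{10}$$

**Step 1: the dissipation is small.** Up to time $T\wedge\tau$, Itô's formula gives (2) with $b=Jv$, $S=0$ and $r,r'=O(\sigma^2)$. The $o(1)$ terms are replaced by the martingales $\sigma\int J\Pi\,dB$ and $\sigma\int\lambda\langle\Pi\nabla R,dB\rangle$.

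Taking expectations gives $\mathbb E\int D\le C$. By (10), both martingales then have expected quadratic variation $O(\varepsilon)$. So the event $\mathcal G$ that both stay below $\varepsilon^{1/4}$ in norm has probability $1-O(\sqrt\varepsilon)$.

Since $|\varepsilon v|=\sqrt{\varepsilon D}$, Lemma 2 applies to any sequence of sample paths from $\mathcal G$ with $\varepsilon_n\to0$. For fixed small $\sigma$, it shows by contradiction that $\int\sqrt D\le C\sigma$ on $\mathcal G$ for all small $\varepsilon$. Using Cauchy–Schwarz on the complement of $\mathcal G$, we obtain

$$\limsup_{\varepsilon\to0}\ \mathbb E\int_0^{T\wedge\tau}\sqrt D\le C\sigma.\tag{11}$$

**Step 2: unstable times are rare.** Let $\Sigma_t=\lambda_t\nabla^2f_{\zeta_t/\lambda_t}(\omega_t)$, and put

$$\gamma_t=\max\Big(0,\ \max_{q\ne0}\frac{-\Sigma_t[q,q]}{|q|^2+\|Jq\|^2/\varepsilon}\Big).$$

Fix $Z,\gamma>0$, on which constants may now depend. Set $a=\sigma^{3/4}$ and $s_1=\sigma^{-1/8}$. Consider the event

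$$A_t=\{t<T\wedge\tau,\ \|\zeta_t\|\le Z,\ \gamma_t\ge\gamma,\ \sqrt{D_t}\le a\}.$$

Condition on the past up to time $t$, on $A_t$. Let $\vartheta_s=(\omega_{t+\varepsilon s}-\omega_t)/\sqrt\varepsilon$, and let $s_*$ be the first time that $|\vartheta_s|=a$. Quantities without a time subscript are evaluated at $t+\varepsilon s$. By (10),

$$(J^*J+\varepsilon I)(v-v_t)=-\big[(J-J_t)^*\zeta_t+\lambda\nabla R-\lambda_t\nabla R_t\big]-J^*\big[g-g_t+(J-J_t)v_t\big].$$

For $s\le s_*\wedge s_1$, the first bracket is $\sqrt\varepsilon\,\Sigma_t\vartheta+O(\varepsilon s_1)$, and the second is $O(\sqrt\varepsilon+a^2)$. The resolvent identity and (10) give $\|\Pi-\Pi_t\|\le\|J-J_t\|/\sqrt\varepsilon\le Ca$. Therefore, for a standard Brownian motion $\hat B$,

$$d\vartheta=\big(\sqrt\varepsilon\,v_t-\Pi_t\Sigma_t\vartheta+O(a^2+\sqrt\varepsilon s_1)\big)ds+\sigma\Pi\,d\hat B.$$

A maximizer $q$ in the definition of $\gamma_t$ satisfies $\Sigma_tq=-\gamma_t\Pi_t^{-1}q$. Normalizing $\Pi_t^{-1}q$ gives a unit vector $\ell$ with $\Sigma_t\Pi_t\ell=-\gamma_t\ell$. Thus $|\Pi_t\ell|\ge1/C$ and $\gamma\le\gamma_t\le C$. On $\{s_*>s_1\}$, variation of constants yields

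$$e^{-\gamma_ts_1}\langle\ell,\vartheta_{s_1}\rangle=m+\sigma\mathcal N+\sigma\mathcal M+O(a^2+\sqrt\varepsilon s_1).$$

Here $m$ is determined by the past. The variable $\mathcal N=\int_0^{s_1}e^{-\gamma_ts}\langle\Pi_t\ell,d\hat B\rangle$ is Gaussian with variance at least $1/C$. The variable $\mathcal M$ is the corresponding integral of $(\Pi-\Pi_t)\ell$, stopped at $s_*$, and $\mathbb E\mathcal M^2\le Ca^2$. Gaussian anti-concentration and Chebyshev's inequality give

$$\mathbb P(s_*>s_1)\le C\Big(\frac{ae^{-\gamma s_1}+a^2+\sqrt\varepsilon s_1}{\sigma}+\sqrt a\Big).$$

This is at most $1/4$ for small $\sigma$ and then small $\varepsilon$. The probability that $|\sigma\int\Pi\,d\hat B|$ reaches $a/2$ by time $s_*\wedge s_1$ is at most $C\sigma^2s_1/a^2\le1/4$.

The drift of $\vartheta$ has norm $\sqrt D$. So, with conditional probability at least $1/2$, we have $s_*\le s_1$ and $\int_0^{s_*}\sqrt{D_{t+\varepsilon s}}\,ds\ge a/2$. Markov's inequality and Fubini's theorem give

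$$\int_0^T\mathbb P(A_t)\,dt\le2\varepsilon s_1+\frac{4s_1}a\,\mathbb E\int_0^{T\wedge\tau}\sqrt D.$$

The first term accounts for windows that cross $T\wedge\tau$. By (11), the right side has limit superior $O(\sigma^{1/8})$ as $\varepsilon\to0$. In the same limit, the times with $\sqrt D>a$ have expected measure $O(\sigma^{1/4})$. Since $Z$ and $\gamma$ were arbitrary,

$$\lim_{\sigma\to0}\limsup_{\varepsilon\to0}\ \mathbb E\,\mathcal U=0,\qquad\text{where }\ \mathcal U=\int_0^{T\wedge\tau}\frac{\min(\gamma_t,1)}{1+\|\zeta_t\|}\,dt.$$

**Step 3: passage to the limit.** By Step 2, we can choose $\bar\varepsilon(\sigma)\to0$ and $u(\sigma)\to0$ so that $\mathcal E=\mathcal G\cap\{\mathcal U\le u(\sigma)\}$ has probability tending to one as $\sigma\to0$, uniformly over $\varepsilon\le\bar\varepsilon(\sigma)$.

Take any sequence of sample paths from these events with $\sigma_n\to0$. Lemma 2 applies with $\iota=0$. Along a subsequence, we obtain a limit path, with $\zeta_n\to\zeta$, $D_n\to0$ and $\gamma_{n,t}\to0$ almost everywhere.

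Fix such a time $t$ and a limit point $\omega$ of $\omega_n(t)$. Put $\eta=\zeta/\lambda$. Since $|\nabla f_{\zeta_n/\lambda}(\omega_n)|=\sqrt{\varepsilon_nD_n}/\lambda$, the point $\omega$ is critical for $f_\eta$.

Suppose that $\eta$ is benign and $\omega$ is not a global minimizer. Definition 4 gives unit vectors $q_n$ with $\Sigma_n[q_n,q_n]\le-\lambda\gamma$ and $\|Jq_n\|^2/\varepsilon_n\le CD_n\to0$. This contradicts $\gamma_{n,t}\to0$. Hence, at almost every time when $\eta$ is benign, $\omega$ minimizes $f_\eta$. By the definition of $\Omega$,

$$\Omega(z)\le R(\omega)\le\Omega(y)+\langle\eta,y-z\rangle\qquad\text{for all }y\in H.\tag{12}$$

**Step 4: conclusion.** In case (i), (12) says that $-\zeta\in\lambda\partial\Omega(z)$ almost everywhere. So $z$ solves the stated inclusion. The operator $g+\lambda\partial\Omega$ is maximal monotone, so the inclusion has a unique global solution from $z_0$ (Brezis, 1973). Thus every limit agrees with $y$, which proves (i).

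In case (ii), put $R^*=\Omega(z^*)$. Every $\omega$ satisfies $R(\omega)\ge\Omega(\chi(\omega))\ge R^*-\Lambda\|e\|$. Taking $y=z^*$ in (12) gives $R-R^*\le-\langle\eta,e\rangle$. These two inequalities imply (5) with $\Lambda'=1$. Since $125\Lambda(\kappa+1)^2\le500\kappa^2\Lambda$, Lemma 3 applies.

By the restarting argument, we can choose $(\varepsilon_j,\sigma_j)$ so that stage $j$ fails with probability at most $2^{-j-1}\delta$, from every starting point in $\mathcal B$ with $\mathcal W(j)\le\Delta_j^2$. The Markov property and a union bound prove (ii).

Finally, suppose that $R$ is coercive. Then the starting sets $\{\mathcal W(j)\le\Delta_j^2\}$ are compact. By (3), we can choose a ball for each stage, or for $[0,T]$ in case (i), that no path in $\mathcal G$ leaves when $\sigma$ and $\varepsilon$ are small. So no stopping is needed. ∎

*Proof of Proposition 2.* The function $f_\eta$ is a sum of one term per player, so consider one player. Let $W$ be the matrix obtained by stacking $U_1$ on $U_2$. Put

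$$Z=\mathcal A^*\eta,\qquad M=\begin{pmatrix}I&Z\\Z^\top&I\end{pmatrix}.$$

Then $f_\eta=\frac12\operatorname{tr}(W^\top MW)$ and $\nabla f_\eta=MW$. If $M\succeq0$, every critical point has value zero and is a global minimizer.

Otherwise $Z$ has a singular value above $1$. The dimension of $\ker M$ is the number of singular values equal to $1$. It is less than $r$, because $\|Z\|_F^2\le r$. So for any $W'$ there is a unit vector $c\in\mathbb R^r$ with $W'c\perp\ker M$.

Let $s_0$ be the smallest nonzero absolute eigenvalue of $M$. For $\eta'$ near $\eta$, with corresponding matrix $M'$,

$$|W'c|\le\frac{2}{s_0}|M'W'c|\le\frac2{s_0}|\nabla f_{\eta'}(W')|.$$

Take $q=\xi c^\top$, where $\xi$ is a unit eigenvector of $M$ with negative eigenvalue. Then $\nabla^2f_{\eta'}[q,q]=\xi^\top M'\xi$ is negative and bounded away from zero. Also $\|J(W')q\|\le|W'c|$. So $\eta$ is benign.

Finally, $\inf f_\eta=0$ if $\|Z\|_{\mathrm{op}}\le1$, and $\inf f_\eta=-\infty$ otherwise. For isometric $\mathcal A$, the function $\Omega$ is therefore the sum of the two nuclear norms. At the equilibrium, it has a subgradient of norm $\sqrt{r^*}$, formed from the singular vectors of the two matrices. This gives $\Lambda=\sqrt{r^*}$. ∎
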